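\documentclass[a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[british]{babel}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\set}[1]{\{#1\}}
\newcommand{\tvt}{\mathbf{t}}
\newcommand{\tvf}{\mathbf{f}}
\newcommand{\su}{\mathit{su}}
\newcommand{\st}{\mathit{st}}
\newcommand{\fix}{\mathit{fix}}
\newcommand{\lpnot}{\mathit{not}\,}
\newcommand{\flip}{\mathbin{\triangle}}
\newcommand{\AF}{\mathrm{AF}}
\newcommand{\LP}{\mathrm{LP}}
\newcommand{\ADF}{\mathrm{ADF}}
\newcommand{\BADF}{\mathrm{BADF}}
\newcommand{\PL}{\mathrm{PL}}
\newcommand{\eleq}{\leq_e}
\newcommand{\elt}{<_e}
\newcommand{\eeq}{\cong_e}

\title{A Pigeonhole Proof of the Two-Valued Expressiveness Hierarchy of
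Argumentation Frameworks, Normal Logic Programs and Abstract Dialectical
Frameworks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Strass (2014) ordered argumentation frameworks, normal logic programs and
abstract dialectical frameworks (ADFs) by the sets of two-valued models they
can express over a fixed finite vocabulary. We give a short, self-contained
proof of his hierarchy. Its hard step, originally settled by a solver,
separates bipolar from general ADFs under supported models. We obtain this step
from the pigeonhole principle, for all vocabularies of at least three atoms at
once. The separation fails for one or two atoms, while the rest of the
hierarchy holds for every finite non-empty vocabulary.
\end{abstract}

\section{Introduction}

Suppose we know which interpretations a knowledge base ought to have as its
models, and we may not introduce auxiliary atoms. In which languages can such a
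knowledge base be written? And if a language cannot do it, what stands in the
way?

\citet{strass14} studied the first question for argumentation frameworks (AFs),
normal logic programs (LPs), abstract dialectical frameworks (ADFs), bipolar
ADFs (BADFs) and propositional logic (PL). With $\su$ and $\st$ indicating
supported and stable models, his main result is the hierarchy
\[
  \AF \elt \BADF^\st \eeq \ADF^\st \eeq \LP^\st
  \elt \BADF^\su \elt \ADF^\su \eeq \LP^\su \eeq \PL .
\]
The difficulty lies in $\BADF^\su\elt\ADF^\su$. A model set can have many
realisations, and all of them must be shown to violate bipolarity. Strass
encodes bipolar realisability in propositional logic, proves the encoding
correct, and has a solver refute the instance for the even-sized subsets of a
three-atom vocabulary. This establishes the separation, but says little about
our second question.

Our proof rests on one observation. Consider a non-model that becomes a model
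whenever a single atom is toggled. Some statement $a$ has the wrong truth value
in it. In a bipolar ADF, the other atoms with the same truth value as $a$ must
then be precisely those that attack $a$. So $a$ determines the non-model up to
complement, and $n$ statements can account for only $n$ such non-models up to
complement. For $n\geq 3$, the singletons and the full vocabulary provide
$n+1$. The argument needs no encoding and no search through acceptance
conditions or link polarities. For $n=3$ it applies to the very model set that
Strass used.

The hierarchy reappears in a conference paper and a journal article
\citep{strass15aaai,strass15jair}, whose full texts we were unable to consult.
As we recall it, the article verifies the same three-atom example by hand
through a case analysis. We therefore do not claim the first proof by hand, and
our comparison with that proof rests on recollection.
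\citet{linsbichler16} later gave a propagate-and-guess algorithm that decides
realisability for BADFs and other formalisms. We know of no earlier use of the
pigeonhole argument.

That argument is our contribution. For the other parts of the hierarchy we keep
the constructions and witnesses of \citet{strass14}, one of which he attributes
to \citet{eiter13}, and shorten their verification by reading models as
fixpoints of an operator. This view is standard in logic programming. For ADFs
it appears in the $\mathit{mod}$-characterisations of \citet{linsbichler16} and
in the correspondence with Boolean networks \citep{heyninck24,azpeitia24}.
Reading off the sign of a link by toggling one atom is likewise familiar from
the local interaction graphs of such networks \citep[see][]{richard09}.

After fixing the definitions, we treat supported models, then stable models,
and finally combine the two. No earlier expressiveness result is assumed.

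\section{Background}

Throughout, $A$ is a finite non-empty vocabulary and $n=|A|$. An interpretation
is identified with its set $M\subseteq A$ of true atoms, and $M\flip\set{b}$ is
$M$ with the atom $b$ toggled. A knowledge base \emph{realises}
$X\subseteq 2^A$ under a semantics if its models under that semantics are
exactly the members of $X$.

\begin{definition}
For languages $L_1,L_2$ with semantics $\sigma_1,\sigma_2$, we write
$L_1^{\sigma_1}\eleq L_2^{\sigma_2}$ if every $X\subseteq 2^A$ realised by an
$L_1$ knowledge base over $A$ under $\sigma_1$ is realised by an $L_2$
knowledge base over $A$ under $\sigma_2$. We write $\eeq$ if the converse holds
too, and $\elt$ if it does not.
\end{definition}

Propositional logic realises every $X$, by disjunctive normal form. We call $X$
an \emph{antichain} if none of its members properly contains another. An
\emph{operator} is a map $T:2^A\to 2^A$, and $\fix(T)$ is its set of fixpoints.
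It is \emph{antitone} if $M\subseteq N$ implies $T(M)\supseteq T(N)$.

\subsection{Logic Programs}

A normal logic program $P$ is a set of rules $a\leftarrow B^+\cup\lpnot B^-$
with $a\in A$ and $B^+,B^-\subseteq A$. Its operator is
\[
  T_P(M)=\set{a \mid (a\leftarrow B^+\cup\lpnot B^-)\in P,\
  B^+\subseteq M,\ B^-\cap M=\emptyset},
\]
and its \emph{supported models} form the set $\su(P)=\fix(T_P)$. The reduct
$P^M$ contains $a\leftarrow B^+$ for each rule of $P$ with
$B^-\cap M=\emptyset$. The operator $T_{P^M}$ is monotone, so it has a least
fixpoint, which is also the least $N$ with $T_{P^M}(N)\subseteq N$. If this
fixpoint is $M$, then $M$ is a \emph{stable model} \citep{gelfond88}, written
$M\in\st(P)$. Since $T_{P^M}(M)=T_P(M)$, we have $\st(P)\subseteq\su(P)$.

\subsection{Argumentation Frameworks}

An AF over $A$ is a pair $F=(A,R)$ with an attack relation
$R\subseteq A\times A$ \citep{dung95}. A \emph{stable extension} is a set that
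attacks exactly the arguments outside it. Thus the stable extensions are the
fixpoints of the antitone operator
\[
  T_F(M)=\set{a\in A\mid (b,a)\notin R \text{ for all } b\in M}.
\]
This is the only AF semantics we use.

\subsection{Abstract Dialectical Frameworks}

An ADF $D$ over $A$ \citep{brewka10} gives each statement $a\in A$ an
acceptance condition $C_a:2^A\to\set{\tvt,\tvf}$. A link $(b,a)\in A\times A$
is
\begin{itemize}
\item \emph{supporting} if adding $b$ to a set never changes $C_a$ from $\tvt$
  to $\tvf$;
\item \emph{attacking} if adding $b$ to a set never changes $C_a$ from $\tvf$
  to $\tvt$.
\end{itemize}
The ADF is \emph{bipolar} if each link has at least one of these properties.
The usual definition specifies a set of links and lets $C_a$ depend on the
parents of $a$ only. Taking all pairs as links changes neither the semantics
nor bipolarity, since a link without influence has both properties.

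The operator of $D$ is $T_D(M)=\set{a\mid C_a(M)=\tvt}$, and the
\emph{(supported) models} of $D$ form the set $\su(D)=\fix(T_D)$. For a model
$M$, the operator of the reduct of $D$ acts on pairs of disjoint subsets of $M$
by $\Gamma_M(Q,R)=(Q',R')$, where
\begin{align*}
  Q'&=\set{a\in M\mid a\in T_D(Z)
      \text{ whenever } Q\subseteq Z\subseteq M\setminus R},\\
  R'&=\set{a\in M\mid a\notin T_D(Z)
      \text{ whenever } Q\subseteq Z\subseteq M\setminus R}.
\end{align*}
It is monotone for componentwise inclusion, so its iterates from
$(\emptyset,\emptyset)$ increase to its least fixpoint. If that fixpoint is
$(M,\emptyset)$, the model $M$ is \emph{stable} \citep{brewka13}, written
$M\in\st(D)$.

\subsection{Translations between the formalisms}

All our translations pass through operators. Any operator $T$ is the operator
of the ADF $D(T)$ in which $C_a(M)=\tvt$ iff $a\in T(M)$. It is also the
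operator of the program
\[
  P(T)=\set{a\leftarrow M\cup\lpnot(A\setminus M)\mid M\subseteq A,\ a\in T(M)},
\]
because the body $M\cup\lpnot(A\setminus M)$ holds in $M$ and nowhere else. For
antitone $T$ we can omit the positive bodies and use
\[
  P^-(T)=\set{a\leftarrow \lpnot(A\setminus M)\mid M\subseteq A,\ a\in T(M)}.
\]
Indeed, the operator of $P^-(T)$ sends $Z$ to
$\bigcup_{M\supseteq Z}T(M)=T(Z)$.

\section{Relative Expressiveness}

\subsection{Supported semantics}

The top of the hierarchy is immediate from the translations.

\begin{proposition}\label{prop:top}
$\ADF^\su\eeq\LP^\su\eeq\PL$.
\end{proposition}
\begin{proof}
Given $X\subseteq 2^A$, put $T(M)=M$ for $M\in X$ and $T(M)=A\setminus M$
otherwise. As $A\neq\emptyset$, we have $\fix(T)=X$. So $D(T)$ and $P(T)$ both
realise $X$.
\end{proof}

We turn to bipolar ADFs. A \emph{hole} of $X\subseteq 2^A$ is an interpretation
$M\notin X$ such that $M\flip\set{b}\in X$ for all $b\in A$. The next lemma
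says that the attacking links alone dictate where holes can occur.

\begin{lemma}\label{lem:holes}
Let $D$ be a bipolar ADF, and for $a\in A$ put
\[
  S_a=\set{a}\cup\set{b\in A\mid (b,a)\text{ is attacking}}.
\]
Every hole of $\su(D)$ equals $S_a$ or $A\setminus S_a$ for some $a\in A$.
\end{lemma}
\begin{proof}
Let $M$ be a hole. Since $M$ is not a model, $M$ and $T_D(M)$ disagree on some
$a\in A$. For each $b\neq a$, the set $M\flip\set{b}$ is a model that agrees
with $M$ on $a$.

Suppose $a\in M$. Then $C_a(M)=\tvf$, and $C_a(M\flip\set{b})=\tvt$ for each
$b\neq a$.
\begin{itemize}
\item If $b\notin M$, adding $b$ to $M$ changes $C_a$ from $\tvf$ to $\tvt$, so
  $(b,a)$ is not attacking.
\item If $b\in M$, adding $b$ to $M\setminus\set{b}$ changes $C_a$ from $\tvt$
  to $\tvf$, so $(b,a)$ is not supporting. By bipolarity it is attacking.
\end{itemize}
Hence $S_a=M$. If instead $a\notin M$, then $\tvt$ and $\tvf$ trade places. So
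do the two conclusions, and $S_a=A\setminus M$.
\end{proof}

\begin{theorem}\label{thm:separation}
If $n\geq 3$, no bipolar ADF over $A$ has the set of supported models
\[
  X_n=\set{M\subseteq A\mid |M|\neq 1 \text{ and } |M|\neq n}.
\]
Consequently $\BADF^\su\elt\ADF^\su$ for $n\geq 3$.
\end{theorem}
\begin{proof}
There are $n+1$ sets outside $X_n$, namely the singletons and $A$. Toggling an
atom in one of them, or complementing it, gives a set of size $0$, $2$ or
$n-1$, which lies in $X_n$. So these sets are $n+1$ holes, no two of them
complementary. They cannot be covered by the $n$ pairs
$\set{S_a,A\setminus S_a}$ of Lemma~\ref{lem:holes}. On the other hand, a
general ADF realises $X_n$ by Proposition~\ref{prop:top}.
\end{proof}

This completes the hard step. The rest of this subsection explains the choice
of $X_n$ and is not needed for the hierarchy when $n\geq 3$.

\begin{example}
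For $A=\set{x,y,z}$ we get
$X_3=\set{\emptyset,\set{x,y},\set{x,z},\set{y,z}}$, the example of
\citet{strass14}. One might try to generalise it by taking all even-sized
subsets of $A$. Every odd-sized set is then a hole, so Lemma~\ref{lem:holes}
excludes a bipolar realisation whenever $2^{n-1}>2n$, that is, for $n\geq 5$.
For $n=4$, however, the eight holes form just four complementary pairs, and the
monotone acceptance formulas
\[
  \varphi_a=\Bigl(a\wedge\bigvee_{b\neq a}b\Bigr)\vee\bigwedge_{b\neq a}b
\]
give a bipolar realisation: $\varphi_a$ differs from $a$ exactly at $\set{a}$
and $A\setminus\set{a}$. (We recall the realisability of the four-atom case
from \citealp{strass15jair}.)
\end{example}

In fact, no witness for the separation can omit fewer interpretations than
$X_n$ does.

\begin{proposition}\label{prop:few}
If $X\subseteq 2^A$ and $|2^A\setminus X|\leq n$, then $X=\su(D)$ for a bipolar
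ADF $D$.
\end{proposition}
\begin{proof}
Assign distinct statements to the sets outside $X$. If $a$ is assigned to $M$,
let $\psi$ be the conjunction of the literals over $A\setminus\set{a}$ that are
true in $M$. Give $a$ the acceptance formula $a\wedge\neg\psi$ if $a\in M$, and
$a\vee\psi$ otherwise. This formula differs from $a$ exactly at $M$. Give each
unassigned statement $a$ the formula $a$. The models are then the members of
$X$. Each formula uses only $\wedge,\vee,\neg$ and mentions each atom at most
once, so the ADF is bipolar.
\end{proof}

\subsection{Stable semantics}

We show that the three languages on the second level realise exactly the
antichains. One direction is well known, and we include its proof for
completeness.

\begin{lemma}\label{lem:antichain}
The stable models of an LP or an ADF form an antichain.
\end{lemma}
\begin{proof}
Let $N\subseteq M$ be stable models. For a program $P$ we have
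$P^M\subseteq P^N$, so $T_{P^M}(N)\subseteq T_{P^N}(N)=N$, and therefore
$M\subseteq N$.

For an ADF $D$, the iterates of $\Gamma_M$ increase from
$(\emptyset,\emptyset)$ to $(M,\emptyset)$, so they have the form
$(Q_i,\emptyset)$. If $Q_i\subseteq N$, taking $Z=N$ in the definition of
$\Gamma_M$ gives $Q_{i+1}\subseteq T_D(N)=N$. By induction, $M\subseteq N$.
\end{proof}

For the other direction we use antitone operators, for which stability comes
for free. The ADF part of this fact also appears as Proposition~1 of
\citet{dvorak20}.

\begin{lemma}\label{lem:antitone}
If $T$ is antitone, then $D(T)$ is bipolar and
\[
  \st(D(T))=\su(D(T))=\fix(T)=\st(P^-(T)).
\]
\end{lemma}
\begin{proof}
All links of $D(T)$ are attacking. If $T(M)=M$, then $T(Z)\supseteq M$ for all
$Z\subseteq M$. Hence $\Gamma_M$ has the constant value $(M,\emptyset)$, and
$M$ is stable for $D(T)$. For any $M$, the reduct of $P^-(T)$ by $M$ consists
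of the facts $a\leftarrow\emptyset$ with $a\in T(M)$. So $M$ is stable for this
program iff $M=T(M)$.
\end{proof}

The operator in the next proof is that of the canonical BADF of
\citet{strass14}, which follows \citet{eiter13}.

\begin{theorem}\label{thm:stable}
Every antichain $X\subseteq 2^A$ is the fixpoint set of an antitone operator.
Hence each of $\BADF^\st$, $\ADF^\st$ and $\LP^\st$ realises exactly the
antichains, and $\BADF^\su$ realises all antichains.
\end{theorem}
\begin{proof}
For $X=\emptyset$ take $T(Z)=A\setminus Z$. Otherwise take the antitone
operator
\[
  T(Z)=\bigcup\set{M\in X\mid Z\subseteq M}.
\]
It fixes each member of $X$, since $X$ is an antichain. Conversely, let
$T(Z)=Z$. Some $M\in X$ contains $Z$, for otherwise $Z=T(Z)=\emptyset$, which
every member of $X$ contains. Then $Z\subseteq M\subseteq T(Z)=Z$, so
$Z\in X$. The remaining claims follow from Lemmas~\ref{lem:antichain}
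and~\ref{lem:antitone}.
\end{proof}

\begin{proposition}\label{prop:af}
$\AF\elt\BADF^\st$.
\end{proposition}
\begin{proof}
Lemma~\ref{lem:antitone}, applied to $T_F$, gives $\AF\eleq\BADF^\st$. The
antichain $\set{\emptyset}$ is realisable in $\BADF^\st$ by
Theorem~\ref{thm:stable}. No AF $F$ over $A$ realises it, because
$T_F(\emptyset)=A\neq\emptyset$.
\end{proof}

\subsection{Supported vs.\ stable semantics}

It remains to join the two parts.

\begin{theorem}\label{thm:hierarchy}
Over every finite vocabulary with at least three atoms,
\[
  \AF \elt \BADF^\st \eeq \ADF^\st \eeq \LP^\st
  \elt \BADF^\su \elt \ADF^\su \eeq \LP^\su \eeq \PL .
\]
Over one or two atoms the same holds, except that $\BADF^\su\eeq\ADF^\su$.
\end{theorem}
\begin{proof}
Proposition~\ref{prop:af} and Theorem~\ref{thm:stable} give
\[
  \AF\elt\BADF^\st\eeq\ADF^\st\eeq\LP^\st\eleq\BADF^\su .
\]
The last step is strict: the bipolar ADF in which each $a$ has the acceptance
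formula $a$ has the model set $2^A$, which is not an antichain.
Proposition~\ref{prop:top} gives the equivalences at the top, and for $n\geq 3$
Theorem~\ref{thm:separation} gives the remaining separation.

For $n\leq 2$, any $X\subseteq 2^A$ omits at most $n$ interpretations or has at
most one member. It is thus realisable in $\BADF^\su$ by
Proposition~\ref{prop:few} or Theorem~\ref{thm:stable}.
\end{proof}

\section{Discussion}

Each strict step of the hierarchy now has a short reason. An AF over a
non-empty vocabulary cannot have the empty set as a stable extension. Stable
models cannot be nested. And the model set of a bipolar ADF with $n$ statements
has at most $n$ holes up to complement.

The last of these is a necessary condition for realisability of the kind that
\citet{strass14} asked for, since it can be checked on the model set alone. We
do not claim that it is sufficient. It says nothing about model sets without
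holes, and a characterisation of the sets realisable in $\BADF^\su$ would also
have to deal with adjacent non-models. A natural next step is to extend
Lemma~\ref{lem:holes} in that direction. Its proof still determines the
polarity of $(b,a)$ for every $b\neq a$ such that $M\flip\set{b}$ is a model,
even when $M$ is a non-model that is not a hole.

\end{document}
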